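# A (1−1/e−ε)-Approximation for Tracking Influencers in Smoothly Decaying Social Activity Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhao et al. track $k$ influencers in a stream whose activities count with a probability that decays with age. Their fast algorithm has approximation ratio $1/4-\epsilon$. For exponential decay and any monotone submodular utility, we obtain the optimal ratio $1-1/e-\epsilon$ against all sets of currently active users. The guarantee holds with high probability on streams fixed in advance. After near-linear preprocessing, the expected amortized number of oracle calls per influencer–activity pair is polylogarithmic. Competing with idle users too costs polylogarithmically many calls per user per half-life, and we show that this is necessary. A second algorithm for exponential decay has ratio $1/2-\epsilon$ against all users, with worst-case polylogarithmic cost per pair and small candidate memory. For general decay functions we prove upper and lower bounds on the cost of approaching $1-1/e$. They match, up to polylogarithmic factors, for power laws and sliding windows.**

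***Index Terms*—Influence maximization, time decay, submodular optimization, oracle complexity.**

## I. INTRODUCTION

A campaign on a social network succeeds or fails with its choice of seed users. Influence maximization [2] makes this choice for a fixed network. In practice, the evidence of who influences whom arrives as a stream of reposts and replies, and it loses relevance with age. The seeds must therefore be revised as the stream goes on.

Zhao et al. [1] model this by a *probabilistic-decaying social activity stream* (PDSAS), in which an activity of age $x$ counts with probability $h(x)$. They concentrate on $h(x)=p_0e^{-\lambda x}$. Their main theorem gives ratio $1/4-\epsilon$ for an objective averaged over $n$ samples. The stated cost is $O(\gamma n\epsilon^{-2}\log^2k)$ oracle calls per activity, where $\gamma$ is the average number of users an activity affects. They also reach $1/2-\epsilon$, at a cost proportional to the maximum lifespan of an activity.

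The ratio to beat is really $1/2$. Sampled lifespans are known on arrival, so the reduction of Peng and Rubinstein [3] can be applied to the addition-only sieve of [1], and it preserves the ratio $1/2-\epsilon$. The ratio $1-1/e-\epsilon$ is known when data are only inserted [4], [5]. Under arbitrary deletions, every constant above $1/2$ requires polynomially many calls per update [4].

We show that exponential decay escapes this barrier. Scaling all participation probabilities by $1-\epsilon$ changes the expected influence of every set by at most an $\epsilon$ fraction. The probabilities can thus be frozen for long epochs, during which nothing is deleted. Our contributions are the following.

- We construct a surrogate objective that is accurate for all seed sets at once with $O(\epsilon^{-3}\log(N/\delta))$ samples, where $N$ is the number of users and $\delta$ is the failure probability. The sample size does not depend on $k$ (Section III).
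- For exponential decay, SieveIT has ratio $1/2-\epsilon$, with worst-case cost and candidate memory of the same form as in [1] (Section IV).
- For exponential decay, GreedyIT has ratio $1-1/e-\epsilon$ against active users, with $O(\gamma n\epsilon^{-3}\log n\log k)$ expected amortized calls per activity. At an explicit extra cost it competes with all users. This is our main result, and it extends to other decay functions (Section V).
- We prove lower bounds for general submodular utilities. The extra cost for idle users is unavoidable. For sliding windows, and for power laws with exponent below one, ratios close to $1-1/e$ require polynomial cost (Section VI).

Proofs follow the conclusion.

## II. PROBLEM FORMULATION

### A. Some Definitions

Let $V$ be a set of $N$ users and let $2\le k\le N$. The utility $f:2^V\to\mathbb R_{\ge0}$ is monotone, submodular and not identically zero, with $f(\emptyset)=0$. An *oracle call* is one evaluation of $f$. We write $f(v\mid X)=f(X\cup\{v\})-f(X)$, and likewise for other set functions.

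An activity $a$ has a timestamp $t_a\in\{0,\dots,T-1\}$, a performer $v_a$, and a nonempty set $P_a$ of users credited with influencing it. Timestamps may coincide. The *spread* of a user set $S$ under a set $\mathcal S$ of activities is

$$\sigma(S;\mathcal S)=S\cup\{v_a: a\in\mathcal S,\ P_a\cap S\ne\emptyset\}.$$

This restates Definitions 1 and 2 of [1], where the triggering activity is always treated as observed. The stream has $m$ activities and $M=\sum_a|P_a|$ influencer–activity pairs. We put $\gamma=M/m$. (The parameter $\gamma$ of [1] omits users whose spreads the activity leaves unchanged.)

### B. The Influencer Tracking Problem

Let $h:\mathbb Z_{\ge0}\to[0,1]$ be non-increasing. At time $t$, each activity received so far enters a random set $\mathcal S$ independently with probability $p_a=h(t-t_a)$. Define

$$\Phi_t(S)=\mathbb E\,f(\sigma(S;\mathcal S)).$$

*Problem 1 ([1]):* At any query time $t$, return a set of at most $k$ users that maximizes $\Phi_t$.

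The stream is independent of the algorithm's random choices. Throughout Sections III–V, $\epsilon\in(0,1/10]$ and $\delta\in(0,1)$.

A user $u$ is *active* at time $t$ if $\sum_{a:u\in P_a}p_a\ge\epsilon^2$, and *idle* otherwise. Let $V_t$ be the set of active users.

*Remark:* An idle user can be a useful seed merely because it belongs to its own spread. The algorithms of [1] examine only users whose sampled spreads change, so they do not compete with users absent from the sampled stream. We state the benchmark explicitly in every result.

## III. CONSTRUCTING A FROZEN SURROGATE OBJECTIVE

### A. Reserving a Few Seeds

Sampling is inaccurate when one activity can contribute much of the utility. We prevent this by spending a small part of the budget in advance.

*Lemma 1:* With $O(N\log k)$ calls one can find sets $H,H_0$ with $|H|\le\epsilon k$ and $|H_0|\le k$ such that $F_0=f(H_0)$ satisfies

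$$F_0\ge f(H),\qquad F_0\ge f(\{v\}),\qquad f(v\mid H)\le \frac{4F_0}{\epsilon k}\quad\text{for all }v\in V.$$

The remaining budget is $k'=k-|H|\ge(1-\epsilon)k$.

### B. Freezing the Decay

Let $\eta=\epsilon^2/(4m)$; any known upper bound on $m$ may be used here. Choose an integer $\tau\ge1$ with

$$h(x+\tau-1)\ge(1-\epsilon)h(x)-\eta\quad\text{for all }x\ge0. \tag{1}$$

The choice $\tau=1$ is always valid. For exponential decay with $\lambda>0$ we take $\tau=1+\lfloor\epsilon/\lambda\rfloor$.

Divide time into *epochs* of $\tau$ consecutive steps. For an epoch with last step $t^+$, put $q_a=h(t^+-t_a)$. At every time in that epoch,

$$(1-\epsilon)p_a-\eta\le q_a\le p_a. \tag{2}$$

Let $n=\lceil12\epsilon^{-3}\ln(8N/\delta)\rceil$. Following [1], each arriving activity draws $n$ independent lifespans with $\Pr(l_a^{(i)}>x)=h(x)$. The $i$-th *sample of the epoch*, $\mathcal S^{(i)}$, consists of the received activities with $l_a^{(i)}>t^+-t_a$. The epoch's surrogate objective and its mean are

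$$g(S)=\frac1n\sum_{i=1}^n f\big(H\cup\sigma(S;\mathcal S^{(i)})\big),\qquad \Psi(S)=\mathbb E\,g(S).$$

*Lemma 2:* At every time $t$ in the epoch and for every $S$,

$$(1-\epsilon)\Phi_t(S)-\epsilon F_0\le\Psi(S)\le\Phi_t(H\cup S).$$

*Lemma 3:* At any fixed query, both of the following hold with probability at least $1-\delta$.

(a) $|g(S)-\Psi(S)|\le\epsilon\max\{\Psi(S),F_0\}$ for all $S$ with $|S|\le k$.

(b) Every active user lies in $P_a$ for some activity $a$ in a sample of the current epoch.

### C. Optimizing the Surrogate

The function $g$ is monotone and submodular, and the samples of an epoch only grow. The gain $g(u\mid S)$ averages the gains of $\sigma(\{u\};\mathcal S^{(i)})$ over $H\cup\sigma(S;\mathcal S^{(i)})$. This gives two properties, also used in [1].

- **(P1)** An arrival never decreases $g(S)$.
- **(P2)** An arrival $a$ with $u\notin P_a$ leaves $g(\{u\})$ unchanged. Neither such an arrival nor an enlargement of $S$ increases $g(u\mid S)$.

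For each epoch, our algorithms hold an answer and a score $U$, initially $H_0$ and $F_0$. To *offer* a set $S$ with $|S|\le k'$ is to evaluate $g(S)$ and, if $g(S)>U$, replace the answer by $H\cup S$ and the score by $g(S)$. A query returns the answer $S_t$ of the current epoch.

*Lemma 4:* Suppose Lemma 3(a) holds. If $|O|\le k$ and $U\ge\alpha g(O)-c$, where $\alpha\in[0,1]$ and $c\ge0$, then

$$\Phi_t(S_t)\ge\alpha(1-5\epsilon)\Phi_t(O)-c.$$

## IV. A SIEVE ALGORITHM WITH WORST-CASE GUARANTEES

We first run the sieve of [1], [6], [7] once for each epoch, in place of once for each time step.

A sieve keeps *threads* indexed by guesses $\Lambda\in\{F_0(1+\epsilon)^j:j\ge0\}$. Each thread has a set $S_\Lambda$, which is empty when the thread is opened. Let $\Delta$ be the maximum of $F_0$ and all singleton values evaluated so far. The sieve *touches* a user set $P$ in three steps.

1. It offers each singleton from $P$ and updates $\Delta$.
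2. It keeps exactly the threads with $U<\Lambda\le3k\Delta$.
3. In each thread it scans $P$ once, adding $u$ if $|S_\Lambda|<k'$ and $g(u\mid S_\Lambda)\ge\Lambda/(2k)$. It offers $S_\Lambda$ after each addition and after the scan. A thread is closed as soon as $\Lambda\le U$.

SieveIT is designed for exponential decay. It caps lifespans at $\lceil\lambda^{-1}\ln(1/\eta)\rceil$. Before the stream starts, it builds a template sieve by touching all users, one at a time, with empty samples. Each epoch's sieve starts as a copy of the template when first needed. When $a$ arrives, SieveIT touches $P_a$ in every present or future epoch whose samples receive $a$.

*Theorem 1:* Let $h(x)=p_0e^{-\lambda x}$ with $\lambda>0$. At each query, SieveIT is $(1/2-4\epsilon)$-approximate for Problem 1 with probability at least $1-\delta$. After $O(N\epsilon^{-1}\log k)$ preprocessing calls, activity $a$ costs

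$$O\big(|P_a|\,n\epsilon^{-2}\log k\log(m/\epsilon)\big)$$

calls in the worst case. Candidate solutions occupy $O(k\epsilon^{-2}\log(m/\epsilon))$ space.

*Remark:* As in [1], the space bound excludes the samples needed to evaluate the surrogate.

## V. AN ALGORITHM WITH THE OPTIMAL RATIO

### A. Reconsidering Rejected Users

To pass $1/2$, a thread lowers its threshold as its solution improves and returns to users it has rejected. We adapt the lazy threshold rule of Chen and Peng [4]. Their elements are fixed, whereas our users have growing spreads. By (P2), a stored gain remains an upper bound until that user is credited with another activity.

GreedyIT takes a set $R\subseteq V$ of *standing candidates*, which are considered even when idle. The *pool* $C$ is the union of $R$ and the sets $P_a$ of all activities in the current epoch's samples. Only the current epoch is processed, as shown in Algorithm 1. A newly opened thread has an empty solution and no keys.

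```
Algorithm 1  GreedyIT (one epoch)
 1  U ← F0;  Δ ← F0;  answer ← H0;  discard all threads
 2  if C is nonempty then Touch(C)
 3  foreach activity a arriving in the epoch do
 4      draw the lifespans of a and update the samples
 5      if a entered some sample then Touch(P_a)

 6  Procedure Touch(P)
 7      foreach u ∈ P do { offer {u};  Δ ← max(Δ, g({u})) }
 8      keep exactly the threads with Δ < Λ ≤ 3kΔ
 9      foreach thread Λ do
10          foreach u ∈ P do key_Λ(u) ← ∞
11          loop
12              offer S_Λ;  θ ← (Λ − g(S_Λ))/k
13              if |S_Λ| = k' or θ < Λ/(3k) then break
14              if no user u has key_Λ(u) ≥ θ then break
15              take such a user u;  key_Λ(u) ← g(u | S_Λ)
16              if key_Λ(u) ≥ (1−ε)θ then { add u to S_Λ;  key_Λ(u) ← 0 }
```

### B. Theoretical Analysis of GreedyIT

*Lemma 5:* At every query, $U\ge(1-1/e-2\epsilon)g(O)$ for all $O\subseteq C$ with $|O|\le k$. The evaluations of $g$ can be charged so that each call Touch$(P)$ pays for $O(|P|\epsilon^{-2}\log k)$ of them.

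Let $\mu=\sum_{x=0}^{T-1}h(x)$ be the mean lifespan, truncated at $T$.

***Theorem 2 (Main theorem):*** Let $h$ be non-increasing, let $\tau$ satisfy (1), and let $R\subseteq V$. At each query, with probability at least $1-\delta$, GreedyIT returns at most $k$ users such that

$$\Phi_t(S_t)\ge\Big(1-\frac1e-6\epsilon\Big)\Phi_t(O)-f\big(O\setminus(R\cup V_t)\big)\quad\text{for all }|O|\le k.$$

Its expected total number of oracle calls is

$$O\Big(N\log k+n\epsilon^{-2}\log k\,\big(\kappa M+|R|\lceil T/\tau\rceil\big)\Big),$$

where $\kappa=\sum_{0\le j<T/\tau}\min\{1,nh(j\tau)\}\le1+n\mu/\tau$.

The subtracted term is zero whenever $O$ consists of active users and standing candidates.

*Corollary 1:* Let $h(x)=p_0e^{-\lambda x}$ with $\lambda>0$. GreedyIT has ratio $1-1/e-6\epsilon$, with probability at least $1-\delta$ at each query, in each of the following settings.

(a) With $R=\emptyset$, against all sets of at most $k$ active users. After preprocessing, the expected amortized cost per activity is $O(\gamma n\epsilon^{-3}\log n\log k)$, independently of $\lambda$.

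(b) With $R=V$, for Problem 1. The total cost exceeds the bound in (a) by $O(|R|(1+\lambda T)n\epsilon^{-3}\log k)$.

(c) For Problem 1 with additive $f$, such as $f(X)=|X|$. Here $R$ consists of the $\min\{N,\lceil k/\epsilon^2\rceil\}$ heaviest users, and the cost is as in (b).

*Remark:* With an empty stream, Problem 1 is ordinary monotone submodular maximization. No constant above $1-1/e$ is therefore possible with polynomially many calls [8]. The same holds against active users, since activities with $P_a=\{v_a\}$ make users active without changing any spread.

Unlike the bounds of [1] and Theorem 1, the cost of GreedyIT is amortized. It also stores $O(|C|\epsilon^{-1}\log k)$ keys. Large memory is needed to beat $1/2$ already in insertion-only element streams [9].

## VI. LOWER BOUNDS

Theorem 2 is efficient when $h$ changes slowly compared with the mean lifespan. We now show that a quick drop of $h$ forces a cost of the same form.

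*Theorem 3:* Let $\epsilon\in(0,1]$, and suppose that $p=h(x_0)>0$ and $h(x_0+\tau)\le(1-\epsilon)p$. Let $T\ge\max\{x_0,\tau\}$ and $\mu=\sum_{x<T}h(x)$. There are a budget $k=O(\epsilon^{-2}\log(2T/(\epsilon p)))$ and streams with timestamps in $[0,2T]$, with $N$ and $M$ polynomial in $T/(\epsilon p)$, for which the following holds.

Consider a randomized algorithm that, for every monotone submodular $f$, has ratio $1-1/e-\epsilon/200$ at each query with probability at least $2/3$. For some $f$, its expected number of calls, including preprocessing, is

(a) $\Omega(\epsilon^4k^{-3}NT/\tau)$, on a stream with $M\le N$, if the ratio is for Problem 1;

(b) $\Omega(\epsilon^4k^{-3}M\mu/\tau)$, provided $\mu\ge2$, even if the ratio is only against active users.

The proof adapts the hidden matching of [4]. At each query, one group of users must be paired with a hidden partner group. We cannot insert and delete groups at will, because all activities age according to the same $h$. We therefore give each user one follower whose participation is about to drop and three who have just arrived. This creates a small peak at the query time. We show that a peak of relative height $\Theta(\epsilon)$ is enough to force a loss of $\Theta(\epsilon)$.

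For exponential decay with $\lambda\le1$ and constant $p_0$, take $x_0=0$, $\tau=\lceil1/\lambda\rceil$ and $\epsilon=1/2$. Part (a) then shows that the term $N\lambda T$ in Corollary 1(b) is necessary up to polylogarithmic factors.

Table I applies Theorems 2 and 3(b) to other decay functions. It assumes a sufficiently small constant $\epsilon$, a constant $s>0$, and an integer $1\le W\le T/3$. Factors polylogarithmic in $N,m,T,1/\delta$ are suppressed.

**TABLE I. Amortized calls per pair for ratio $1-1/e-\epsilon$ against active users**

| Decay $h(x)$ | Order of a valid $\tau$ | Cost |
|---|---|---|
| $p_0e^{-\lambda x}$ | $1+\epsilon/\lambda$ | $\tilde O(1)$ |
| $e^{-(x/W)^2}$ | $1+\epsilon W/\sqrt{\ln(1/\eta)}$ | $\tilde O(1)$ |
| $(1+x/W)^{-s}$, $s\ge1$ | $1+\epsilon W/s$ | $\tilde O(1)$ |
| $(1+x/W)^{-s}$, $s<1$ | $1+\epsilon W/s$ | $\tilde\Theta((T/W)^{1-s})$ |
| Window of length $W$ | $1$ | $\tilde\Theta(W)$ |

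For the Gaussian, (1) is automatic once $x>W\sqrt{\ln(1/\eta)}$, and $\mu=O(W)$. For power laws, $h(x+y)/h(x)\ge1-sy/W$. Their mean $\mu$ has order $W$, $W\log(T/W)$ or $W(T/W)^{1-s}$ according as $s>1$, $s=1$ or $s<1$. The two lower bounds use $(x_0,\tau)=(0,W)$ and $(W-1,1)$, respectively.

## VII. RELATED WORK

**Decaying streams.** The model and lifespan sampling come from [1]. Histogram methods give $1/3-\epsilon$ for elements in sliding windows [10] and for elements with individual lifespans [11]. Yang and Fan [12] obtain $1/2-\epsilon$ for coverage with exponentially decaying deterministic weights, where decay rescales all sets equally. Grouping ages of nearly equal weight is familiar from decayed aggregates [13].

**Dynamic optimization.** The closest work is that of Chen and Peng [4] and Peng [5], who obtain $1-1/e-\epsilon$ without deletions. Our threshold rule is theirs, and the moving range of guesses comes from [6], [7]. Our lower bound combines the matching construction of [4] with a planted-set function in the style of [8], [14]. Its new ingredients are the simulation by an arbitrary decay function and the analysis of a small peak.

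**Sampling.** Sample sizes for influence maximization are studied in [15], [16]. Selecting a few elements first to obtain concentration appears in Udwani [17]. Zhang [18] prescribes some seeds to remove the budget from the running time of static influence maximization. Lemma 1 uses decreasing thresholds [19], and Lemma 2 uses a standard subsampling inequality [20].

## VIII. CONCLUSION

Under exponential decay, active influencers can be tracked with ratio $1-1/e-\epsilon$ at polylogarithmic amortized oracle cost per pair. Sliding windows and slowly decaying power laws do not allow this. Smooth forgetting thus has a computational benefit in addition to the modeling benefit identified in [1]. Our results concern oracle calls, and we have not evaluated the algorithms experimentally.

## PROOF OF LEMMA 1

Let $f_{\max}=\max_vf(\{v\})$. If $\epsilon k<1$, take $H=\emptyset$ and let $H_0$ be a best singleton.

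Otherwise, sweep $V$ with thresholds $\theta=f_{\max},f_{\max}/2,\dots$, ending with the first threshold that is at most $f_{\max}/k$. Add $v$ to $H$ whenever $f(v\mid H)\ge\theta$, and stop early if $|H|=\lfloor\epsilon k\rfloor$. Put $H_0=H$. The first user added is a best singleton, so $F_0\ge f_{\max}$.

If there is no early stop, every remaining gain is below $f_{\max}/k$. If the process stops at threshold $\theta$, every remaining gain is at most $2\theta$, while $F_0\ge\lfloor\epsilon k\rfloor\theta\ge\epsilon k\theta/2$. Both cases give the claim. □

## PROOF OF LEMMA 2

The upper bound follows from $q_a\le p_a$ and monotonicity.

For the lower bound, fix $S$ and put $\psi(\mathcal S)=f(\sigma(S;\mathcal S))$. Each activity adds a fixed set, either $\{v_a\}$ or $\emptyset$, to the argument of $f$. Hence $\psi$ is nonnegative, monotone and submodular, with gains at most $F_0$.

Draw $\mathcal S=\{a_1,\dots,a_r\}$ with probabilities $p_a$. Obtain $\mathcal S'$ by keeping each member independently with probability $1-\epsilon$. By submodularity,

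$$\psi(\mathcal S')\ge\psi(\emptyset)+\sum_j\mathbf 1(a_j\in\mathcal S')\,\psi(a_j\mid\{a_1,\dots,a_{j-1}\}).$$

Thus $\mathbb E\psi(\mathcal S')\ge(1-\epsilon)\Phi_t(S)$.

By (2), we can couple $\mathcal S'$ with a set $\mathcal S''$ drawn with probabilities $q_a$ so that $\Pr(a\in\mathcal S'\setminus\mathcal S'')\le\eta$ for each $a$. Therefore

$$\Psi(S)\ge\mathbb E\psi(\mathcal S'')\ge(1-\epsilon)\Phi_t(S)-m\eta F_0,$$

and $m\eta\le\epsilon$. □

## PROOF OF LEMMA 3

We use the self-bounding inequality of [21]; see also [22, Section 3]. If $Z$ is a nonnegative monotone submodular function of independent Boolean variables, with gains in $[0,1]$, then

$$\Pr(|Z-\mathbb EZ|\ge y)\le2\exp\Big(-\frac{y^2}{2\mathbb EZ+2y/3}\Big).$$

Fix $S$, and let $b=4F_0/(\epsilon k)$ and $B=\max\{\Psi(S),F_0\}$. By Lemma 1, $Z=ng(S)/b$ is such a function of the variables $\mathbf 1(a\in\mathcal S^{(i)})$. Taking $y=\epsilon nB/b$ bounds the failure probability for $S$ by

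$$2e^{-\epsilon^2nB/(3b)}\le2e^{-\epsilon^3nk/12}\le2\Big(\frac{\delta}{8N}\Big)^k.$$

There are at most $(2N)^k$ sets, so (a) fails with probability at most $\delta/2$.

For an active user $u$, (2) gives $\sum_{a:u\in P_a}q_a\ge(1-\epsilon)\epsilon^2-\epsilon^2/4\ge\epsilon^2/2$. All samples miss all these activities with probability at most $e^{-n\epsilon^2/2}\le\delta/(2N)$. So (b) fails with probability at most $\delta/2$. □

## PROOF OF LEMMA 4

First, $\Phi_t(S_t)\ge(1-\epsilon)U$. This is clear for the initial answer. Otherwise $S_t=H\cup S$, and $g(S)\ge U$ by (P1). Either $\Psi(S)\ge U$, or $\max\{\Psi(S),F_0\}\le U$ and Lemma 3(a) gives $\Psi(S)\ge(1-\epsilon)U$. The claim follows from Lemma 2.

Next, Lemmas 2 and 3(a) give

$$g(O)\ge(1-\epsilon)\Psi(O)-\epsilon F_0\ge(1-2\epsilon)\Phi_t(O)-2\epsilon F_0.$$

Since $F_0\le U$, we obtain $(1+2\epsilon)U\ge\alpha(1-2\epsilon)\Phi_t(O)-c$. Finally, $(1-\epsilon)(1-2\epsilon)/(1+2\epsilon)\ge1-5\epsilon$. □

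## PROOF OF THEOREM 1

Exponential decay satisfies (1) without the term $\eta$, and capping lifespans reduces each $q_a$ by at most $\eta$. So (2) still holds, and Lemmas 2–4 apply.

**Approximation.** Fix $O$ with $|O|\le k$. Every user has been touched, so $g(O)\le k\Delta$ by (P2) and submodularity. We show that $U\ge(1/2-\epsilon)g(O)$.

This is clear if $g(O)\le(1+\epsilon)U$. Otherwise there is a thread with $g(O)/(1+\epsilon)<\Lambda\le g(O)$. If $|S_\Lambda|=k'$, then (P1) gives $g(S_\Lambda)\ge k'\Lambda/(2k)\ge(1-\epsilon)\Lambda/2$.

If $|S_\Lambda|<k'$, consider the last touch of a user $u\notin S_\Lambda$. Either the thread rejected $u$, or it was not yet open, in which case $g(\{u\})<\Lambda/(3k)$. In both cases (P2) shows that $g(u\mid S_\Lambda)<\Lambda/(2k)$ now. Hence $g(S_\Lambda)\ge g(O)-\Lambda/2\ge\Lambda/2$.

Every touch offers $S_\Lambda$, so $U\ge\frac{1-\epsilon}{2(1+\epsilon)}g(O)\ge(1/2-\epsilon)g(O)$. Lemma 4 gives the stated ratio.

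**Update complexity.** A sieve has $O(\epsilon^{-1}\log k)$ threads. An evaluation of $g$ costs $n$ calls, or one call in the template. Since $\tau>\epsilon/\lambda$, a capped lifespan reaches $O(\epsilon^{-1}\log(m/\epsilon))$ epochs. This also bounds the number of sieves held at once.

**Space complexity.** Each thread satisfies $U\ge|S_\Lambda|\Lambda/(2k)$. Summing $|S_\Lambda|\le2kU/\Lambda$ over the guesses $\Lambda>U$ gives $O(k/\epsilon)$ space per sieve. □

## PROOF OF LEMMA 5

**Approximation.** Consider a thread and a user $u\in C$. If $u$ has a key, then $g(u\mid S_\Lambda)\le\mathrm{key}_\Lambda(u)$ by (P2). If it has none, its last touch preceded the opening of the thread. At that time $\Lambda>3k\Delta$, so $g(u\mid S_\Lambda)\le g(\{u\})<\Lambda/(3k)$.

Fix $O\subseteq C$ with $|O|\le k$. We have $g(O)\le k\Delta$ and $U\ge\Delta$. If $g(O)\le(1+\epsilon)\Delta$, we are done. Otherwise some thread has $g(O)/(1+\epsilon)<\Lambda\le g(O)$.

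Its most recent loop cannot have ended in Line 14. If it had, then $\theta\ge\Lambda/(3k)$ and every user of $O$ would have gain below $\theta$. This would give $g(O)<g(S_\Lambda)+k\theta=\Lambda$.

So the loop ended in Line 13. If $\theta<\Lambda/(3k)$, then $g(S_\Lambda)>2\Lambda/3$. Otherwise the thread made $k'$ additions. Each addition reduced the positive gap $\Lambda-g(S_\Lambda)$ by at least a $(1-\epsilon)/k$ fraction, and arrivals never increased the gap. Hence

$$\Lambda-g(S_\Lambda)\le\Lambda e^{-(1-\epsilon)^2}\le(1/e+\epsilon)\Lambda.$$

In both cases $U\ge(1-1/e-\epsilon)\Lambda\ge(1-1/e-2\epsilon)g(O)$.

**Update complexity.** Charge each test in Line 15 to the latest reset of that key in Line 10. After a failed test at threshold $\theta$, the next test charged to the same reset has threshold below $(1-\epsilon)\theta$. After a successful test there is no further test. All tests have thresholds in $[\Lambda/(3k),\Lambda/k]$, so a reset pays for at most $1+\epsilon^{-1}\ln3$ tests.

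Touch$(P)$ resets $O(|P|\epsilon^{-1}\log k)$ keys. Its remaining work is $|P|$ singleton evaluations and one final loop iteration per thread. □

## PROOF OF THEOREM 2

Assume the event of Lemma 3. Then $R\cup V_t\subseteq C$. A user outside $C$ has only itself in its spread in every sample, so

$$g(O\cap C)\ge g(O)-f(O\setminus C)\ge g(O)-f\big(O\setminus(R\cup V_t)\big).$$

Apply Lemma 5 to $O\cap C$, and then Lemma 4 with $\alpha=1-1/e-2\epsilon$. The guarantee follows because $\alpha(1-5\epsilon)\ge1-1/e-6\epsilon$.

The sets touched in an epoch have total size at most $|R|+\sum_a|P_a|$, where the sum is over activities in at least one of its samples. In the $j$-th epoch after its own, an activity has age at least $j\tau$ at the last step. It therefore appears in some sample with probability at most $\min\{1,nh(j\tau)\}$.

The expected total size of all touched sets is thus at most $\kappa M+|R|\lceil T/\tau\rceil$. Lemmas 1 and 5 give the cost. Finally, $\tau h(j\tau)\le\sum_{x=(j-1)\tau+1}^{j\tau}h(x)$ for $j\ge1$, which gives $\kappa\le1+n\mu/\tau$. □

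## PROOF OF COROLLARY 1

Since $\tau>\epsilon/\lambda$, we have $h(j\tau)\le e^{-\epsilon j}$. Thus $\kappa=O(\epsilon^{-1}\log n)$ and $\lceil T/\tau\rceil\le1+\lambda T/\epsilon$. This proves (a), (b), and the cost in (c).

For the ratio in (c), assume $R\ne V$, and let $w$ be the least weight in $R$. Fix $O$ with $|O|\le k$ and let $I=O\setminus C$. Then $g(O)\le g(O\cap C)+|I|w$. We find $O'\subseteq C$ with $|O'|\le k$ and $g(O')\ge(1-\epsilon)g(O)$.

If $kw\le\epsilon g(O)$, take $O'=O\cap C$. Otherwise the sets $H\cup\sigma(O;\mathcal S^{(i)})$ contain, on average over $i$, at most $g(O)/w<k/\epsilon\le\epsilon|R|$ users of $R$. Add to $O\cap C$ the $|I|$ users of $R$ that occur least often in these sets. This raises $g$ by at least $(1-\epsilon)|I|w$, as required.

Lemmas 5 and 4 now give the ratio $(1-1/e-2\epsilon)(1-\epsilon)(1-5\epsilon)\ge1-1/e-6\epsilon$. □

## PROOF OF THEOREM 3

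**Parameters.** Put

$$\zeta=\frac1{\lceil32/\epsilon\rceil},\quad \xi=\frac{\zeta}{100},\quad D=\frac2{\xi^2},\quad r=\Big\lceil\frac1{2p}\Big\rceil,\quad J=\Big\lfloor\frac T\tau\Big\rfloor,\quad \Gamma=32kJ^2r.$$

Then $\epsilon/33\le\zeta\le\epsilon/32$. Choose $k\ge3\xi^{-2}$, divisible by $2/\zeta$, such that

$$e^{\xi k/36}\ge1200J\Gamma^2. \tag{3}$$

Some $k=O(\epsilon^{-2}\log(2T/(\epsilon p)))$ suffices. Let $k_A=(1+\zeta)k/2$ and $k_B=(1-\zeta)k/2$.

**The stream.** There are groups $A_1,\dots,A_\Gamma$ and $B_1,\dots,B_J$, each with $kD$ *leaders*. Every leader in $B_j$ has one *old* follower and three *new* followers of its own, which also belong to $B_j$. One further user $v_0$ belongs to no group.

Let $t_j=T+j\tau$. Each old follower in $B_j$ performs $r$ activities at time $t_j-x_0$, and each new follower performs $r$ activities at time $t_j$. These activities credit only the follower's leader. Query $j$ comes after the activities of time $t_j$. This is the stream for (a). It has $M=4rJkD\le N\le2\Gamma kD$.

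For (b), let $d=\lfloor\mu/2\rfloor\ge\mu/4$. For each leader of each $A_i$, and at each multiple of $d$ in $[0,2T]$, add an activity performed by $v_0$ that credits this leader. At every query, the participation probabilities of these activities sum, for each such leader, to at least

$$\frac1d\sum_{x=d}^{T-1}h(x)\ge\frac{\mu-d}{d}\ge1.$$

For a leader of $B_j$ at time $t_j$, the corresponding sum is at least $4rp\ge2$. All these leaders are therefore active. Since $\mu\le T$, the enlarged stream has $M\le10NT/\mu$.

**The peak.** At time $t_j$, an old follower in $B_j$ is in its leader's spread with probability $q=1-(1-p)^r\ge1-e^{-1/2}$. A new follower is there with probability at least $q$. So the expected number $\nu$ of followers reached by a leader of $B_j$ lies in $[3/2,4]$.

At earlier queries this expectation is at most $1$. At later queries, no follower's probability is higher than at $t_j$, and the old follower's has dropped by at least

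$$(1-(1-\epsilon)p)^r-(1-p)^r\ge r\epsilon p(1-p)^{r-1}\ge\epsilon/4.$$

Here we used $rp\ge1/2$ and $(r-1)p<1/2$. At every query other than $j$, the expectation is therefore at most $(1-\epsilon/16)\nu$.

**The utility.** Give weight $1/k_A$ to each leader of an $A_i$, weight $1/(\nu k_B)$ to each follower, and weight zero to all other users. Let $\omega(X)$ be the weight of a set $X$, and let $\omega_G(X)=\omega(X\cap G)$ for a group $G$.

Independently in each group, *plant* a uniformly random set of leaders, of size $k_A$ in each $A_i$ and $k_B$ in each $B_j$. Followers of planted leaders are planted too. Let $x_G(X)$ be the planted weight in $X\cap G$. Define

$$\varphi(x)=\begin{cases}e^{-x},&x\le\xi,\\ e^{-\xi}\max\{0,1+\xi-x\},&x>\xi,\end{cases}\qquad Z_G=\varphi(x_G)\,e^{-(\omega_G-x_G)}.$$

For an injection $\pi:[J]\to[\Gamma]$, let

$$\Pi(X)=\prod_{i=1}^{\Gamma}\frac{Z_{A_i}(X)+Z_{B_{\pi^{-1}(i)}}(X)}2,\qquad f(X)=\min\{1,\ 1-\Pi(X)+\xi\omega(X)\},$$

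where a missing partner contributes $Z=1$.

The functions $\varphi(x)$ and $e^{-x}$ are nonnegative, non-increasing and convex. Composing either with a nonnegative additive set function gives a nonnegative, non-increasing, supermodular function. Such functions are closed under averages. They are also closed under products: adding $v$ to $X$ decreases $ZZ'$ by

$$\big(Z(X)-Z(X\cup\{v\})\big)Z'(X)+Z(X\cup\{v\})\big(Z'(X)-Z'(X\cup\{v\})\big),$$

and all four factors are nonnegative and non-increasing in $X$. Hence $1-\Pi$ is monotone and submodular. So is $f$, and $f(\emptyset)=0$.

**A good solution.** Let $O_j$ consist of the $k$ planted leaders of $A_{\pi(j)}$ and $B_j$. Its spread at time $t_j$ has planted weight $1$ in $A_{\pi(j)}$. Its planted weight in $B_j$ has mean $1$ and variance at most $1/k_B\le\xi^2$. Since $\varphi(x)\le\xi+|1-x|$, the factor of this pair has expectation at most $2\xi$. Thus

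$$\Phi_{t_j}(O_j)\ge1-2\xi. \tag{4}$$

**Solutions that miss the partner.** Call $X$ *balanced* if $x_G(X)\le\xi$ for all groups $G$. In that case $Z_G=e^{-\omega_G}$ on every subset of $X$. Let $S^+$ be $S$ together with the followers of its leaders. We claim that if $|S|\le k$, $S^+$ is balanced and $S\cap A_{\pi(j)}=\emptyset$, then

$$\Phi_{t_j}(S)\le1-1/e-\zeta/5. \tag{5}$$

Put $z=|S\cap B_j|/k$, $\alpha=1/(1+\zeta)$ and $\beta=1/(1-\zeta)$. A seed in $B_j$ has a spread of expected weight at most $1/k_B$. By the peak estimate, every other seed has a spread of expected weight at most

$$\max\{1/k_A,\ (1-\epsilon/16)/k_B\}=1/k_A.$$

Let $\omega_1$ and $\omega_2$ be the weights of the spread of $S$ inside and outside $B_j$. Then $\mathbb E\omega_1\le2\beta z$ and $\mathbb E\omega_2\le2\alpha(1-z)$.

Applying the AM–GM inequality to every factor except the one containing $B_j$ gives $\Pi\ge e^{-\omega_2/2}(1+e^{-\omega_1})/2$. This bound is convex and decreasing in $(\omega_1,\omega_2)$. By Jensen's inequality, and since $\ln\cosh(\beta z)\ge z^2/3$ on $[0,1]$,

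$$\begin{aligned}\mathbb E\,\Pi&\ge e^{-\alpha(1-z)-\beta z}\cosh(\beta z)\\&\ge\exp\big(-\alpha-(\beta-\alpha)z+z^2/3\big)\\&\ge\exp\big(-\alpha-\tfrac34(\beta-\alpha)^2\big)\\&\ge\exp(-1+\zeta-5\zeta^2)\ \ge\ 1/e+\zeta/4.\end{aligned}$$

Also $\xi\,\mathbb E(\omega_1+\omega_2)\le3\xi$. This proves (5).

Because $\epsilon/200+2\xi<\zeta/5$, inequalities (4) and (5) show that a successful answer $S$ with balanced $S^+$ must meet $A_{\pi(j)}$.

**Hiding the planted sets.** Fix $X$ with $\omega(X)\le1/\xi$. Its planted weight in a group is a sum sampled without replacement, with one term per planted leader. Each term lies in $[0,6/k]$, and the sum has mean at most $1/(D\xi)=\xi/2$. Chernoff bounds remain valid for sampling without replacement [23, Theorem 4], so

$$\Pr(x_G(X)>\xi)\le e^{-\xi k/36}. \tag{6}$$

This applies to $S^+$ whenever $|S|\le k$, since then $\omega(S^+)\le6$.

**Finding the partners is expensive.** Suppose the algorithm makes at most $Q$ calls in expectation for every $f$. We may assume $Q\le J\Gamma$. Abort the algorithm before it exceeds $24Q$ calls; this happens with probability at most $1/24$. Draw $\pi(1),\dots,\pi(J)$ independently and uniformly. They are distinct except with probability $J^2/(2\Gamma)\le1/24$.

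Let $\tilde f$ be $f$ with every $Z_G$ replaced by $e^{-\omega_G}$. It agrees with $f$ on balanced sets, and both equal $1$ on sets of weight at least $1/\xi$. We simulate the algorithm on $\tilde f$, accessing $\pi$ only through *tests* of the form "is $\pi(j)=i$?".

A set $X$ of weight below $1/\xi$ has at most $K=2k/\xi$ users of positive weight. Test all pairs $(j,i)$ for which $X$ has positive weight in both $B_j$ and $A_i$. These at most $K^2$ tests determine $\tilde f(X)$, because the factor of any other matched pair is the product of $(1+e^{-\omega_G})/2$ over its two groups. After answer $j$, also test $(j,i)$ for each of the at most $k$ groups $A_i$ that the answer meets. Halt if the tests contradict injectivity. The simulation makes at most $24QK^2+Jk$ tests.

The simulation is independent of the planted sets. By (3) and (6), except with probability

$$(24Q+J)(\Gamma+J)e^{-\xi k/36}\le1/24,$$

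all its oracle queries of weight below $1/\xi$ are balanced, and so is $S^+$ for each of its answers $S$. When this holds and $\pi$ is injective, the simulation coincides with the real run up to the abort. For each $j$, it therefore makes a positive test on $j$ with probability at least $2/3-3/24>1/2$.

Now fix the algorithm's random choices and all values of $\pi$ except $\pi(j)$. Until the first positive test on $j$, the sequence of tests is fixed. The first $\Gamma/4$ tests on $j$ thus include a positive one with probability at most $1/4$. Consequently, with probability at least $1/4$, more than $\Gamma/4$ tests concern $j$. Summing over $j$ gives

$$24QK^2+Jk\ge J\Gamma/16.$$

Since $k\le\Gamma/32$, we get $Q\ge J\Gamma/(768K^2)$. Substituting $J\ge T/(2\tau)$ and $\Gamma\ge N/(2kD)$ yields $Q=\Omega(\epsilon^4k^{-3}NT/\tau)$. This proves (a). On the enlarged stream, each $O_j$ consists of active users and $NT\ge M\mu/10$, which proves (b). □
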